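\documentclass{article}
\usepackage{amssymb,amsmath}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\title{Optimal competitive ratios for online learning \\ and bandits under submodular norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning with vector costs and in adversarial bandits with knapsacks, each action consumes $d$ resources, and a norm of the total consumption has to be minimized or kept within a budget. Polylogarithmic competitive ratios are known for symmetric norms. The technique behind them cannot do better than $\sqrt{d}$ on norms as simple as a sum of maxima over disjoint groups. In this paper, we settle both problems for the class of submodular norms, which contains all overlapping group norms and all Lov\'asz extensions of polymatroid rank functions. The optimal ratio is $\Theta(\log^2 d)$ for this class and $\Theta(\log d)$ for the class of dual norms, which expresses budgets made of exponentially many linear constraints. For knapsacks, these ratios assume, as in earlier work, an estimate of the optimal reward; without it, we show that a further factor $\log T$ is sufficient and, for group norms, necessary. The upper bounds hold with bandit feedback. They come from resource prices that may rise and fall many times, but whose componentwise maximum over time has a small dual norm.
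\end{abstract}

\section{Introduction}

Many sequential decisions have a cost which is a vector rather than a number: a scheduler loads several machines, and a seller depletes several inventories. Two models cover the case where these vectors are chosen by an adversary and are not known when the learner acts. In \emph{online learning with vector costs}~\cite{evendar,ks}, the learner minimizes a norm of its cumulative cost. In \emph{bandits with knapsacks}~\cite{bks,isss}, it collects rewards while this norm stays within a budget. In both, sublinear regret against the best fixed mixture of actions is impossible in general, and the question is which \emph{competitive ratio} can be achieved.

The answer depends on the norm. For the $\ell_r$-norm on $\rb^d$, the optimal ratio is of order $\min\{r,\log d\}$~\cite{ks}. Kesselheim, Molinaro and Singla~\cite{kms23} obtained $O(\log^2 d)$ for all symmetric norms through \emph{gradient-stable} approximations, and their method also covers norms with a supermodular power~\cite{kms24}. This left open the norms that encode structure among resources, such as the sum over data centers of the peak load in each of them. A natural family of this kind is that of \emph{submodular norms}~\cite{prs}, which includes the norms built from Lov\'asz extensions~\cite{bach}. To our knowledge, the best ratio available for this family, and for its duals, was $O(\sqrt{d})$, which follows from approximating the norm by a weighted $\ell_2$-norm. Gradient stability cannot improve it (see Section~\ref{sec:groups}). Polylogarithmic ratios are known for some sums and compositions of norms in online covering and scheduling~\cite{ns,kmps}, but there the costs are revealed before each decision. Our contributions are the following:

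\hspace*{.25cm} $-$ We attach prices to the resources, and prove that along any increasing sequence of loads the componentwise maximum of the prices has a small dual norm (Section~\ref{sec:prices}). This property takes the place of gradient stability. For Lov\'asz extensions, the prices are computed in polynomial time (Section~\ref{sec:algo}).

\hspace*{.25cm} $-$ We deduce, for both problems and with bandit feedback, a ratio $O(\log^2 d)$ for every submodular norm and $O(\log d)$ for every dual of a submodular norm (Sections~\ref{sec:vc} and~\ref{sec:bwk}). For vector costs, the additive term does not depend on the horizon.

\hspace*{.25cm} $-$ We show that these ratios are optimal up to constants, even with full information (Section~\ref{sec:lower}). The lower bound of order $\log^2 d$ already holds for disjoint groups. For knapsacks with unknown optimal reward and horizon $T$, it becomes $\log^2 d\,\log T$, which again matches our upper bound.

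\textbf{Notation.} \hspace*{.15cm}
Let $V=\{1,\dots,d\}$. Inequalities, ratios and powers of vectors are taken componentwise, as are the maximum $u\vee v$ and the minimum $u\wedge v$; $v>0$ means that all components are positive. We write $\one$ for the vector of ones, $\one_i$ for the $i$-th basis vector, and $v(A)=\sum_{i\in A}v_i$. The dual of a norm $N$ is $N^\ast$. Logarithms are natural unless stated otherwise.

\section{Review of submodular norms and online problems}
\label{sec:review}

All our norms are \emph{absolute}, i.e., $N(v)=N(|v|)$. Such norms are nondecreasing on $\rb_+^d$, and their duals are absolute. The letter $\Omega$ always denotes an absolute norm which is \emph{submodular}~\cite{prs}:
\begin{equation}
\label{eq:submod}
\forall u,v\in\rb_+^d,\qquad \Omega(u\vee v)+\Omega(u\wedge v)\leqslant \Omega(u)+\Omega(v).
\end{equation}
Costs are measured by a norm $N$, which is either $\Omega$ or $\Omega^\ast$.

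\textbf{Lov\'asz extensions.} \hspace*{.15cm}
Let $F$ be a nondecreasing submodular set-function on $V$, with $F(\varnothing)=0$ and positive values on singletons. Then $\Omega(v)=\int_0^\infty F(\{i:|v_i|\geqslant t\})\,dt$ is a norm, and $\Omega^\ast(v)=\max_{A\neq\varnothing}|v|(A)/F(A)$~\cite[Proposition 1]{bach}. Applying the submodularity of $F$ to level sets gives Eq.~(\ref{eq:submod}).

\textbf{Normalization.} \hspace*{.15cm}
Changing the unit of each resource preserves Eq.~(\ref{eq:submod}), so we assume that $\Omega(\one_i)=1$ for all $i$. Then $\Omega$ and $\Omega^\ast$ both lie between the $\ell_\infty$-norm and the $\ell_1$-norm. We set
\begin{equation}
\label{eq:alpha}
p=\max\{2,\log N^\ast(\one)\},\qquad
\alpha=\begin{cases} p\,(5+\log\Omega(\one)) & \text{if } N=\Omega,\\ 4p & \text{if } N=\Omega^\ast,\end{cases}
\end{equation}
and $q=p/(p-1)$. Since $\Omega(\one)$ and $\Omega^\ast(\one)$ are at most $d$, we have $\alpha=O(\log^2 d)$ in the first case and $\alpha=O(\log d)$ in the second.

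\textbf{Vector costs.} \hspace*{.15cm}
There are $K\geqslant 2$ actions and a known vector $b>0$. At round $t$, an adversary who knows the past chooses for each action $a$ a cost vector with $0\leqslant c_t(a)\leqslant b$. Simultaneously, the learner draws an action $a_t$. It then observes all the $c_t(a)$ (\emph{full information}) or only $c_t(a_t)$ (\emph{bandit feedback}). We let $L=N(b)$, which bounds the cost of one round. For a distribution $\mu$ on actions, we write $c_t(\mu)=\sum_a\mu_ac_t(a)$. The cost $N(\sum_{t\leqslant T}c_t(a_t))$ of the learner is compared with
$$\textstyle \OPT_T=\min_\mu N\big(\sum_{t\leqslant T}c_t(\mu)\big).$$

\textbf{Knapsacks.} \hspace*{.15cm}
Each action now also has a reward $r_t(a)\in[0,1]$, observed together with its cost, and one \emph{null} action has zero reward and zero cost. The horizon $T$ and a budget $B$ are known, and the learner must ensure that $N(\sum_{t\leqslant T}c_t(a_t))\leqslant B$. Its total reward is compared with
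$$\textstyle \OPT=\max\big\{\sum_{t\leqslant n}r_t(\mu)\ :\ n\leqslant T,\ \mu \text{ such that } N\big(\sum_{t\leqslant n}c_t(\mu)\big)\leqslant B\big\}.$$
In both problems, a competitive ratio must hold for every $K$, up to additive terms of lower order in $T$, which we always make explicit.

\section{Definition and properties of the prices}
\label{sec:prices}

As in~\cite{ks,kms23}, we turn vector costs into scalar costs by charging prices $w(v)$, equal to the gradient of a potential $\Psi$ at the current load $v>0$. For $N=\Omega$, we take
\begin{equation}
\label{eq:primal}
\Psi(v)=\min_{\eta>0}\ \frac1q\,\Omega(\eta)+\frac1p\sum_{i\in V}\frac{v_i^p}{\eta_i^{p-1}},\qquad w(v)=\big(v/\eta(v)\big)^{p-1},
\end{equation}
where $\eta(v)$ is the unique minimizer. For Lov\'asz extensions, this $\Psi$ is the $\ell_p$-relaxation of Obozinski and Bach~\cite{ob}. For $N=\Omega^\ast$, we take
\begin{equation}
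\label{eq:dual}
\Psi(v)=\max\{v^\top w\ :\ w\geqslant0,\ \Omega(w^q)\leqslant1\},
\end{equation}
and $w(v)$ is the unique maximizer. The first proposition shows that the amount charged accounts for the growth of the norm. All proofs are in the appendix.

\begin{proposition}[Approximation]
\label{prop:approx}
In both cases, for all $v>0$:

(i) $N(v)\leqslant\Psi(v)\leqslant eN(v)$ and $N^\ast(w(v))\leqslant e$,

(ii) if $v\leqslant v'\leqslant(1+1/p)v$, then $\Psi(v')-\Psi(v)\leqslant e\,w(v)^\top(v'-v)$.
\end{proposition}

The difficulty is to bound what the \emph{benchmark} is charged. It may use each resource exactly when its price is highest, so we need to control the componentwise maximum of all past prices. For $N=\Omega$, the price of resource $i$ can only fall when the level $\eta_i$ rises. The following inequality, which is the key step, limits the rises that can take place below a given vector $u$, however large the other components become.

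\begin{proposition}[Truncation]
\label{prop:trunc}
Let $\eta:[0,n]\to\rb_+^d$ be Lipschitz-continuous and nondecreasing, and let $\kappa(t)\in\partial\Omega(\eta(t))$ be measurable. For all $u\in\rb_+^d$,
$$\int_0^n\sum_{i:\,\eta_i(t)<u_i}\kappa_i(t)\,\dot\eta_i(t)\,dt\ \leqslant\ \Omega(\eta(n)\wedge u).$$
\end{proposition}

Integrating this inequality over all multiples of a fixed vector yields part (i) of the next result.

\begin{proposition}[Running maximum]
\label{prop:max}
Let $0<v^0\leqslant v^1\leqslant\dots\leqslant v^n$ and $\bar w=w(v^0)\vee\dots\vee w(v^n)$.

(i) If $N=\Omega$, then $N^\ast(\bar w)\leqslant ep\,\big(2+\log[N(v^n)/\min_iv^0_i]\big)$.

(ii) If $N=\Omega^\ast$, then $N^\ast(\bar w)\leqslant ep\,\big(1+\log[N(v^n)/N(v^0)]\big)$.
\end{proposition}

Part (ii) has a simpler explanation: the gradient of $\Psi^p$ is nondecreasing, that is, the potential in Eq.~(\ref{eq:dual}) is $p$-supermodular in the sense of~\cite{kms24}.

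To keep the logarithms small, we start from an artificial load. Given a budget $B\geqslant12pL$ and costs $c_1,c_2,\dots$, we define
\begin{equation}
\label{eq:prices}
v^0=\frac B{12}\Big(\frac bL+\frac{\one}{N(\one)}\Big),\qquad x_t=\sum_{s\leqslant t}c_s,\qquad \pi_t=\frac1e\,w(v^0+x_{t-1}).
\end{equation}
The price vector $\pi_t$ depends only on costs already incurred, so it is available with bandit feedback.

\begin{proposition}[Prices under a budget]
\label{prop:prices}
Assume that $B\geqslant12pL$, that $0\leqslant c_t\leqslant b$ for $t\leqslant n$, and that $N(x_{n-1})\leqslant B$. Then:

(i) $\pi_t\geqslant0$ and $N^\ast(\pi_t)\leqslant1$ for all $t\leqslant n$,

(ii) $\sum_{t\leqslant n}\pi_t^\top z_t\leqslant\alpha\,N(\sum_{t\leqslant n}z_t)$ for all $z_1,\dots,z_n\in\rb_+^d$,

(iii) if $N(x_n)\geqslant B-L$, then $\sum_{t\leqslant n}\pi_t^\top c_t\geqslant B/15$.
\end{proposition}

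\section{Examples of norms}

\subsection{Sums over groups}
\label{sec:groups}

Let $D$ be a nonnegative diagonal matrix. For $r<\infty$, $\|Dv\|_r$ is a concave function of the separable nondecreasing function $\sum_i(D_{ii}v_i)^r$, so it satisfies Eq.~(\ref{eq:submod}); the case $r=\infty$ follows by taking limits. Hence every norm $\sum_G\|D_Gv\|_{r_G}$ is submodular, and our ratio $O(\log^2d)$ holds whatever the number of groups, their overlaps, their weights and their exponents.

For the \emph{$\ell_1/\ell_\infty$-norm} $\sum_G\max_{i\in G}|v_i|$ with $m$ disjoint groups of size $m'$, we have $\Omega(\one)=m$ and $\Omega^\ast(\one)=m'$, so that $\alpha=O(\log(2m)\log(2m'))$. This example is already beyond gradient stability. The ratio in~\cite{kms23} is $O(\beta+\gamma)$, provided that for each $\varepsilon>0$ there is a nondecreasing, subadditive, convex and differentiable function $\Phi$ such that, for all $x,y\geqslant0$,
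\begin{equation}
\label{eq:stable}
N(x)\leqslant\Phi(x)\leqslant\beta N(x)+\gamma/\varepsilon,\qquad \nabla\Phi(x+y)\geqslant e^{-\varepsilon N(y)-1/4}\,\nabla\Phi(x).
\end{equation}

\begin{proposition}[Limit of gradient stability]
\label{prop:barrier}
For the $\ell_1/\ell_\infty$-norm with $\sqrt d$ groups of size $\sqrt d$, Eq.~(\ref{eq:stable}) implies $5\beta+24\gamma\geqslant\sqrt d-1$.
\end{proposition}

We include this fact only for comparison. Its proof is the usual adversary against deterministic online set cover; see also~\cite{kms24} on the related limits of supermodular approximation.

\subsection{Matroid norms}

If $F$ is the rank function of a loopless matroid, then $\Omega(v)$ is the largest weight $|v|(A)$ of an independent set $A$. Examples are the sum of the $k$ largest loads, and the weight of the heaviest spanning tree when resources are the edges of a connected graph. The ratio is $O(\log d\,\log(2F(V)))$.

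\subsection{Polymatroid budgets}

If $N$ is the dual of a Lov\'asz extension, the constraint $N(x)\leqslant B$ reads $x(A)\leqslant BF(A)$ for all $A\subset V$. This is the feasibility condition when $d$ types of demand are served from shared inventories or through a network. There may be exponentially many such constraints, and treating them as separate knapsacks in~\cite{ks} then gives a ratio of order $d$. Ours is $O(\log d)$. A maximum of $M$ dual norms is covered as well, with ratio $O(\log(dM))$: after copying each resource $M$ times, it is the dual of a sum of $M$ submodular norms on disjoint blocks.

\section{Algorithmic tools}
\label{sec:algo}

\textbf{Computing the prices.} \hspace*{.15cm}
Each round requires solving Eq.~(\ref{eq:primal}) or Eq.~(\ref{eq:dual}), which is a convex program in $d$ variables. For a Lov\'asz extension, it reduces to a weighted minimum-norm-point problem. For $m>0$, let $s[m]$ minimize $\sum_is_i^2/m_i$ over the base polytope $\{s:\ s(V)=F(V),\ \forall A\subset V,\ s(A)\leqslant F(A)\}$. This is the unique base such that $s(A)=F(A)$ for all sets $A=\{i:s_i/m_i\leqslant\lambda\}$, and it is found with $O(d)$ submodular function minimizations~\cite{fujishige}. We show in Appendix~\ref{app:approx} that $w(v)=s[v^p]^{1/q}$ if $N=\Omega$, and that $w(v)=(y/\Omega(y))^{1/q}$ with $y=(v/s[v])^p$ if $N=\Omega^\ast$.

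\textbf{Scalar losses.} \hspace*{.15cm}
Since we can afford to lose a constant factor, we use exponential weights with a constant step size. The next statement is a form of known small-loss bounds~\cite{green,lst}; we prove it for completeness. Let $k=1$ with full information and $k=K$ with bandit feedback.

\begin{lemma}[Small losses]
\label{lem:scalar}
There is a learner for adaptively chosen losses $\ell_t(a)\in[0,1]$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\textstyle\forall n,\qquad\sum_{t\leqslant n}\ell_t(a_t)\leqslant6\min_a\sum_{t\leqslant n}\ell_t(a)+13k\log(K/\delta).$$
\end{lemma}

\textbf{Scalar gains.} \hspace*{.15cm}
For adaptively chosen gains in $[0,1]$ and bandit feedback, the algorithm Exp3.P~\cite{acfs} has regret at most $5.15\sqrt{KT\log(K/\delta)}$ at time $T$, with probability at least $1-\delta$~\cite[Section 3.2]{bcb}. We run it with confidence $\delta/T$, and apply this bound, for each $n\leqslant T$, to the gains set to zero after round $n$. With probability at least $1-\delta$, the regret is then at most $R=6\sqrt{KT\log(KT/\delta)}$ at all times $n\leqslant T$.

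\section{Competitive ratios}

\subsection{Vector costs}
\label{sec:vc}

The learner works in periods $j=0,1,\dots$, with budgets $B_j=2^jL(12p+300k)$. In period $j$, it computes the prices in Eq.~(\ref{eq:prices}) from $B_j$ and the costs incurred in this period, and runs a new copy of the learner of Lemma~\ref{lem:scalar} on the losses $\pi_t^\top c_t(a)/L$. The period ends as soon as the norm of its total cost exceeds $B_j-L$. No knowledge of $T$, $\OPT_T$ or $\delta$ is needed.

\begin{proposition}[Upper bound for vector costs]
\label{prop:vc}
Let $N$ be a submodular norm or the dual of one, and let $\alpha$ be defined by Eq.~(\ref{eq:alpha}). With probability at least $1-\delta$, for all $T$ simultaneously,
$$N\Big(\sum_{t\leqslant T}c_t(a_t)\Big)\leqslant720\,\alpha\,\OPT_T+L\big(2000\,k\log(K/\delta)+12p\big).$$
\end{proposition}

\subsection{Knapsacks}
\label{sec:bwk}

We use the Lagrangian reduction of~\cite{isss,ks,kms23}. Given a target reward $G>0$, let $\lambda=G/(2\alpha B)$. The learner runs Exp3.P on the gains $r_t(a)-\lambda\pi_t^\top c_t(a)$, mapped affinely from $[-\lambda L,1]$ to $[0,1]$. Once the norm of its total cost exceeds $B-L$, it plays the null action.

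\begin{proposition}[Upper bound for knapsacks]
\label{prop:bwk}
Let $N$ be a submodular norm or the dual of one, and let $B\geqslant12pL$. The budget is never exceeded. With probability at least $1-\delta$, if $G\leqslant\OPT$, then
$$\sum_{t\leqslant T}r_t(a_t)\geqslant\frac G{30\alpha}-\Big(1+\frac{GL}{2\alpha B}\Big)R.$$
\end{proposition}

When also $B\geqslant30LR$, the right-hand side is at least $G/(60\alpha)-R$. The ratio is thus $O(\alpha)$ if $\OPT$ is known up to a constant factor, which is the setting of~\cite{kms23}. Otherwise, as in~\cite{isss,ks}, we draw $G$ uniformly among the powers of two in $[1,T]$. For a sequence fixed in advance with $\OPT\geqslant1$, one of them lies in $[\OPT/2,\OPT]$. Since rewards are nonnegative, the expected reward is at least
$$\frac{1-\delta}{1+\log_2T}\Big(\frac{\OPT}{120\alpha}-R\Big),$$
and the ratio is $O(\alpha\log T)$.

\subsection{Lower bounds}
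\label{sec:lower}

Our construction nests the halving argument for load balancing~\cite{anr,ks} inside the one for online set cover~\cite{aaabn}. Products of two logarithms arise in a similar way in online mixed packing and covering~\cite{abfp}.

\begin{proposition}[Lower bounds]
\label{prop:lower}
Let $g,h,s,\tau$ be positive integers and $T=sgh\tau$. Let $N$ be the $\ell_1/\ell_\infty$-norm with $s2^g$ groups of size $g2^h$, and let there be $s2^{g(h+1)}$ actions, plus the null action in (ii). For each of the following statements, and every randomized learner with full information, there is a sequence fixed in advance, with costs in $\{0,1\}^d$, for which the statement holds.

(i) Vector costs, $s=1$: $\OPT_T\leqslant T/(gh)$, and the expected cost of the learner is at least $T/4$.

(ii) Knapsacks, $B=\tau$: $\OPT\geqslant2^{1-s}T/s$, and the expected reward of the learner is at most $8\,\OPT/(sgh)$. If $s=1$, then $\OPT=T$, so the bound holds even if $\OPT$ is known.
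\end{proposition}

For a given $d$, take $s=1$ and the largest $g=h$ such that $g4^g\leqslant d$, add unused resources as singleton groups, and let $\tau\to\infty$. Together with Propositions~\ref{prop:vc} and~\ref{prop:bwk}, this shows that \emph{the optimal ratio over submodular norms is $\Theta(\log^2d)$}, for vector costs and for knapsacks with known $\OPT$. More precisely, for $s=1$ and $h\geqslant\log_2g$, the lower bound has the same order $gh$ as $\alpha$.

For $s=g=1$, the norm is within a factor two of the $\ell_\infty$-norm, which is the dual of the submodular $\ell_1$-norm. We recover the logarithmic lower bound of~\cite{ks}, so that \emph{the optimal ratio over dual norms is $\Theta(\log d)$}.

Finally, take $g=h\to\infty$, $g^2\leqslant s\leqslant2^g$ and $\tau=2^{16s}$. Then $\log d$ is of order $g$ and $\log T$ is of order $s$. For fixed $\delta$, we have $R=O(2^{10s})$, $L\leqslant2^s$, $B=2^{16s}$ and $\OPT\geqslant2^{15s}$, so the additive terms in Section~\ref{sec:bwk} are negligible. In this range, the optimal ratio with unknown $\OPT$ is $\Theta(\log^2d\,\log T)$.

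\section{Conclusions}

We have determined the order of the optimal competitive ratio for online learning with vector costs and for bandits with knapsacks, over submodular norms and over their duals. The algorithms use the norm only through Proposition~\ref{prop:prices}, so they apply to any other norm for which such prices can be found. Our bounds are tight over each class, but not for each of its members: for the $\ell_1$-norm, the problem with vector costs is scalar and its ratio is one. It would be interesting to read the optimal ratio of a given Lov\'asz extension from its set-function, and to know whether the lower bound of order $\log^2d$ persists when the number of actions is polynomial in $d$.

\appendix

\section{Properties of the prices}

We use repeatedly that $\kappa\in\partial\Omega(\eta)$ if and only if $\Omega^\ast(\kappa)\leqslant1$ and $\kappa^\top\eta=\Omega(\eta)$. We also need the following case of a theorem of Topkis~\cite{topkis}. For Lov\'asz extensions, it corresponds to the monotonicity of ``water levels'' used for online assignment in~\cite{hjpsz}.

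\begin{lemma}[Comparison]
\label{lem:topkis}
Let $I\subset\rb_+$ be an interval, and let $\varphi_i,\tilde\varphi_i:I\to\rb$ be such that each $\tilde\varphi_i-\varphi_i$ is nonincreasing. If $J(u)=\Omega(u)+\sum_i\varphi_i(u_i)$ and $\tilde J(u)=\Omega(u)+\sum_i\tilde\varphi_i(u_i)$ have unique minimizers $u$ and $\tilde u$ on $I^d$, then $u\leqslant\tilde u$.
\end{lemma}
\begin{proof}
If $u_i>\tilde u_i$, then $\varphi_i(\tilde u_i)+\tilde\varphi_i(u_i)\leqslant\varphi_i(u_i)+\tilde\varphi_i(\tilde u_i)$. With Eq.~(\ref{eq:submod}), this gives $J(u\wedge\tilde u)+\tilde J(u\vee\tilde u)\leqslant J(u)+\tilde J(\tilde u)$. Hence $J(u\wedge\tilde u)\leqslant J(u)$, and $u\wedge\tilde u=u$.
\end{proof}

For $u\geqslant0$, the inequality between arithmetic and geometric means gives $u_i^{1/q}=(eu_i)^{1/q}(e^{1-p})^{1/p}\leqslant eu_i/q+e^{1-p}/p$. Since $N^\ast(\one)\leqslant e^p$, we get
\begin{equation}
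\label{eq:amgm}
N^\ast(u^{1/q})\leqslant e\,\big(N^\ast(u)/q+1/p\big).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:approx}}
\label{app:approx}

We show in each case that, for all $v,v'>0$ and $\lambda\geqslant1$:
\begin{itemize}
\item[(a)] $\Psi(v)=w(v)^\top v$ and $\Psi(v')\geqslant w(v)^\top v'$,
\item[(b)] $\Psi(v)\geqslant N(v)$ and $N^\ast(w(v))\leqslant e$,
\item[(c)] if $v\leqslant v'\leqslant\lambda v$, then $w(v')\leqslant\lambda^{p-1}w(v)$.
\end{itemize}
Then (a) and (b) give (i). Moreover, (a) gives $\Psi(v')-\Psi(v)\leqslant w(v')^\top(v'-v)$, and (ii) follows from (c) and $(1+1/p)^{p-1}\leqslant e$.

\textbf{Case $N=\Omega$.} \hspace*{.15cm}
The objective in Eq.~(\ref{eq:primal}) is strictly convex in $\eta$, and tends to infinity when some $\eta_i$ tends to $0$ or $\infty$. It thus has a unique minimizer $\eta=\eta(v)$, characterized by
\begin{equation}
\label{eq:kappa}
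\kappa:=(v/\eta)^p\in\partial\Omega(\eta).
\end{equation}
We have $w=w(v)=\kappa^{1/q}$ and $\Psi(v)=\Omega(\eta)=\kappa^\top\eta=w^\top v$. For all $v',\eta'>0$, Young's inequality gives
$$w_iv'_i\leqslant\frac1q\,\kappa_i\eta'_i+\frac1p\,\frac{(v'_i)^p}{(\eta'_i)^{p-1}}.$$
Summing over $i$ and using $\kappa^\top\eta'\leqslant\Omega(\eta')$ proves (a). Since $\kappa_i\leqslant\Omega(\one_i)=1$, we have $\eta\geqslant v$, and so $\Psi(v)\geqslant\Omega(v)$. Eq.~(\ref{eq:amgm}) with $u=\kappa$ completes (b). By Lemma~\ref{lem:topkis} with $\varphi_i(t)=v_i^pt^{1-p}/(p-1)$, the map $v\mapsto\eta(v)$ is nondecreasing. Since also $\eta(\lambda v)=\lambda\eta(v)$,
\begin{equation}
\label{eq:mono}
v\leqslant v'\leqslant\lambda v\quad\Longrightarrow\quad\eta(v)\leqslant\eta(v')\leqslant\lambda\eta(v).
\end{equation}
The bounds $v'\leqslant\lambda v$ and $\eta(v')\geqslant\eta(v)$ give (c).

\textbf{Case $N=\Omega^\ast$.} \hspace*{.15cm}
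The function $y\mapsto\Omega(y)-q\,v^\top y^{1/q}$ is strictly convex and coercive on $\rb_+^d$. Its minimizer $y=y(v)$ is positive, because $t^{1/q}$ has infinite slope at zero. It is characterized by
\begin{equation}
\label{eq:s}
s:=v/y^{1/p}\in\partial\Omega(y).
\end{equation}
If $w\geqslant0$ and $\Omega(w^q)\leqslant1$, H\"older's inequality gives
$$\textstyle v^\top w=\sum_is_iy_i^{1/p}w_i\leqslant(s^\top y)^{1/p}(s^\top w^q)^{1/q}\leqslant\Omega(y)^{1/p},$$
with equality exactly for $w^q=y/\Omega(y)$. Therefore
\begin{equation}
\label{eq:dualgrad}
\Psi(v)=\Omega(y(v))^{1/p},\qquad\Psi(v)^{p-1}w(v)=y(v)^{1/q}.
\end{equation}
Property (a) holds by definition. If $u\geqslant0$ and $\Omega(u)\leqslant1$, then $u\leqslant\one$ and $u^q\leqslant u$, so $u$ is feasible in Eq.~(\ref{eq:dual}). Hence $\Psi(v)\geqslant\Omega^\ast(v)$, and Eq.~(\ref{eq:amgm}) with $u=w(v)^q$ completes (b). By Lemma~\ref{lem:topkis} with $\varphi_i(t)=-qv_it^{1/q}$, the map $v\mapsto y(v)$ is nondecreasing, and we have $y(\lambda v)=\lambda^py(v)$. If $v\leqslant v'\leqslant\lambda v$, then $y(v')^{1/q}\leqslant\lambda^{p-1}y(v)^{1/q}$ and $\Psi(v')\geqslant\Psi(v)$. This gives (c) through Eq.~(\ref{eq:dualgrad}).

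\textbf{Formulas of Section~\ref{sec:algo}.} \hspace*{.15cm}
For a Lov\'asz extension and $\eta>0$, the subgradients at $\eta$ are the bases that are tight on all sets $\{i:\eta_i\geqslant\lambda\}$~\cite{fujishige}. In Eq.~(\ref{eq:kappa}), these sets are the sublevel sets of $\kappa/v^p$, so $\kappa=s[v^p]$. In the same way, the vector in Eq.~(\ref{eq:s}) is $s[v]$.

\subsection{Proof of Proposition~\ref{prop:trunc}}

The function $\phi(t)=\Omega(\eta(t)\wedge u)$ is Lipschitz-continuous. Fix $t<n$ at which $\phi$ and $\eta$ are differentiable. Let $\Delta_i=\dot\eta_i(t)$ if $\eta_i(t)<u_i$, and $\Delta_i=0$ otherwise. Since $\eta$ is nondecreasing, $\Delta\geqslant0$ and, as $\varepsilon\downarrow0$,
$$\eta(t+\varepsilon)\wedge u=(\eta(t)\wedge u)+\varepsilon\Delta+o(\varepsilon).$$
The two vectors $\eta(t)$ and $(\eta(t)\wedge u)+\varepsilon\Delta$ have minimum $\eta(t)\wedge u$ and maximum $\eta(t)+\varepsilon\Delta$. By Eq.~(\ref{eq:submod}) and the subgradient inequality,
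$$\Omega\big((\eta(t)\wedge u)+\varepsilon\Delta\big)-\Omega(\eta(t)\wedge u)\geqslant\Omega(\eta(t)+\varepsilon\Delta)-\Omega(\eta(t))\geqslant\varepsilon\,\kappa(t)^\top\Delta.$$
Thus $\dot\phi(t)\geqslant\kappa(t)^\top\Delta$ for almost every $t$. We conclude by integrating, since $\phi(0)\geqslant0$.

\subsection{Proof of Proposition~\ref{prop:max}}

(i) Let $v(t)$, $t\in[0,n]$, interpolate $v^0,\dots,v^n$ linearly, and let $\eta(t)$ and $\kappa(t)$ be the corresponding vectors in Eq.~(\ref{eq:kappa}). The path $\log v(t)$ is Lipschitz-continuous and nondecreasing. By Eq.~(\ref{eq:mono}), so is $\log\eta(t)$. Hence $\eta$ and $\kappa$ are Lipschitz-continuous and, almost everywhere,
$$\dot\kappa_i=p\,\kappa_i\Big(\frac{\dot v_i}{v_i}-\frac{\dot\eta_i}{\eta_i}\Big)\geqslant-p\,\kappa_i\frac{\dot\eta_i}{\eta_i}.$$
Integrating from the time at which $\kappa_i$ is largest, we get
\begin{equation}
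\label{eq:kbar}
\bar\kappa_i:=\max_t\kappa_i(t)\leqslant\kappa_i(n)+p\int_0^n\kappa_i\frac{\dot\eta_i}{\eta_i}\,dt.
\end{equation}
Let $m=\min_iv^0_i$ and $M=\Omega(\eta(n))=\Psi(v^n)$. Since $\eta(t)\geqslant v(t)$, we have $\eta_i(t)\geqslant m$ for all $i$ and $t$, and $m\leqslant M\leqslant e\,\Omega(v^n)$.

Take $z\geqslant0$ with $\Omega(z)\leqslant1$. Then $z_i\leqslant1$, so the condition $\eta_i(t)<\lambda z_i$ implies $\lambda>m$, and
$$\frac{z_i}{\eta_i(t)}=\int_m^\infty1_{\{\eta_i(t)<\lambda z_i\}}\,\frac{d\lambda}{\lambda^2}.$$
We exchange the integrals, whose integrands are nonnegative, and apply Proposition~\ref{prop:trunc} with $u=\lambda z$:
\begin{align*}
\sum_iz_i\int_0^n\kappa_i\frac{\dot\eta_i}{\eta_i}\,dt
&\leqslant\int_m^\infty\Omega(\eta(n)\wedge\lambda z)\,\frac{d\lambda}{\lambda^2}\\
&\leqslant\int_m^\infty\min\{M,\lambda\}\,\frac{d\lambda}{\lambda^2}=1+\log\frac Mm=:\Lambda.
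\end{align*}
Since $z^\top\kappa(n)\leqslant1$, Eq.~(\ref{eq:kbar}) gives $z^\top\bar\kappa\leqslant1+p\Lambda$ for all such $z$, i.e., $\Omega^\ast(\bar\kappa)\leqslant1+p\Lambda$. Now $\bar w\leqslant\bar\kappa^{1/q}$, so Eq.~(\ref{eq:amgm}) and $\Lambda\geqslant1$ give
$$\Omega^\ast(\bar w)\leqslant e\,(1+(p-1)\Lambda)\leqslant ep\Lambda\leqslant ep\,\big(2+\log(\Omega(v^n)/m)\big).$$

(ii) Write $w^t=w(v^t)$ and $\Psi_t=\Psi(v^t)$. By Eq.~(\ref{eq:dualgrad}) and the monotonicity of $y(v)$, the sequence $\Psi_t^{p-1}w^t$ is nondecreasing. Thus
$$w^t-w^{t+1}\leqslant\big(1-(\Psi_t/\Psi_{t+1})^{p-1}\big)w^t\leqslant(p-1)\log(\Psi_{t+1}/\Psi_t)\,w^t.$$
The right-hand sides are nonnegative, so $\bar w\leqslant w^n+(p-1)\sum_{t<n}\log(\Psi_{t+1}/\Psi_t)\,w^t$. By Proposition~\ref{prop:approx}(i), $N^\ast(\bar w)\leqslant e\,(1+(p-1)\log(\Psi_n/\Psi_0))$ and $\Psi_n/\Psi_0\leqslant eN(v^n)/N(v^0)$, which proves the bound.

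\subsection{Proof of Proposition~\ref{prop:prices}}

Part (i) is Proposition~\ref{prop:approx}(i). Let $v^t=v^0+x_t$. We have
$$B/12\leqslant N(v^0)\leqslant B/6,\qquad\min_iv^0_i\geqslant B/(12N(\one)),\qquad N(v^{n-1})\leqslant7B/6.$$
Let $\bar\pi=\pi_1\vee\dots\vee\pi_n$. By Proposition~\ref{prop:max}, $N^\ast(\bar\pi)$ is at most $p\,(2+\log(14\,\Omega(\one)))$ if $N=\Omega$, and at most $p\,(1+\log14)$ if $N=\Omega^\ast$. Since $\log14<3$, we get $N^\ast(\bar\pi)\leqslant\alpha$, and (ii) follows from $\sum_t\pi_t^\top z_t\leqslant\bar\pi^\top\sum_tz_t$.

For (iii), $B\geqslant12pL$ implies $L\leqslant B/24$ and $c_t\leqslant b\leqslant v^0/p\leqslant v^{t-1}/p$. Proposition~\ref{prop:approx}(ii) then applies at each round, and
$$e^2\sum_{t\leqslant n}\pi_t^\top c_t\geqslant\Psi(v^n)-\Psi(v^0)\geqslant\frac{23}{24}B-\frac e6B\geqslant\frac B2.$$
It remains to note that $2e^2<15$.

\section{Upper bounds}

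\subsection{Proof of Lemma~\ref{lem:scalar}}

We use two standard facts. First, if $f_t(a)\in[0,1]$ and $Q_t$ is the distribution proportional to $\exp(-\sum_{s<t}f_s(a))$, then for all $n$ and $a$,
\begin{equation}
\label{eq:hedge}
\textstyle(1-1/e)\sum_{t\leqslant n}Q_t^\top f_t\leqslant\sum_{t\leqslant n}f_t(a)+\log K.
\end{equation}
This follows by applying $e^{-x}\leqslant1-(1-1/e)x$, valid on $[0,1]$, to the ratios of consecutive normalizing constants. Second, let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Then $\exp(\sum_{t\leqslant n}[X_t-(e-1)\bar X_t])$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
\begin{equation}
\label{eq:ville}
\textstyle\forall n,\qquad\sum_{t\leqslant n}X_t\leqslant(e-1)\sum_{t\leqslant n}\bar X_t+\log(1/\delta).
\end{equation}

With full information, take $f_t=\ell_t$, draw $a_t$ from $Q_t$, and set $X_t=\ell_t(a_t)$. The two facts bound the loss by $e\sum_t\ell_t(a)+e\log K+\log(1/\delta)$.

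With bandit feedback, let $\theta=1/(2K)$, and draw $a_t$ from the distribution $P_t$ obtained by conditioning $Q_t$ on $\{a:Q_t(a)\geqslant\theta\}$. This set has mass at least $1/2$. Take $f_t(a_t)=\theta\ell_t(a_t)/P_t(a_t)\in[0,1]$ and $f_t(a)=0$ for $a\neq a_t$. Then $Q_t^\top f_t\geqslant\theta\ell_t(a_t)/2$, and $f_t(a)$ has conditional mean at most $\theta\ell_t(a)$. We apply Eq.~(\ref{eq:ville}) to $f_t(a)$ for each $a$, with confidence $\delta/K$, and substitute in Eq.~(\ref{eq:hedge}):
$$\sum_{t\leqslant n}\ell_t(a_t)\leqslant2e\sum_{t\leqslant n}\ell_t(a)+\frac{8K}{1-1/e}\log(K/\delta).$$
The two constants are less than $6$ and $13K$.

\subsection{Proof of Proposition~\ref{prop:vc}}

The total cost of period $j$ always has norm at most $B_j$, so Proposition~\ref{prop:prices} applies to it. In particular, the scalar losses are in $[0,1]$. We apply Lemma~\ref{lem:scalar} to period $j$, conditionally on its past, with confidence $2^{-j-1}\delta$ and with zero losses after its end. With probability at least $1-\delta$, all these bounds hold together.

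On this event, fix $T$, and let $\mu$ attain $\OPT_T$. If no period has ended by round $T$, the cost is at most $B_0$. Otherwise, let $j$ be the last period that has ended, and let $I$ be its set of rounds. By Proposition~\ref{prop:prices}(ii),
$$\min_a\sum_{t\in I}\pi_t^\top c_t(a)\leqslant\sum_{t\in I}\pi_t^\top c_t(\mu)\leqslant\alpha\,\OPT_T.$$
By Proposition~\ref{prop:prices}(iii) and Lemma~\ref{lem:scalar},
$$B_j/15\leqslant6\alpha\,\OPT_T+13Lk\big(\log(K/\delta)+(j+1)\log2\big).$$
Since $195Lk(j+1)\log2\leqslant150Lk\,2^j\leqslant B_j/2$, we obtain
$$B_j\leqslant180\alpha\,\OPT_T+390Lk\log(K/\delta).$$
By the triangle inequality, the cost is at most $B_0+\dots+B_{j+1}\leqslant4B_j$. Both $B_0$ and $4B_j$ are below the stated bound, because $\log(K/\delta)\geqslant\log2$.

\subsection{Proof of Proposition~\ref{prop:bwk}}

One round adds at most $L$ to the norm of the cost, so the budget is respected. Let $R'=(1+\lambda L)R$. With probability at least $1-\delta$, for every $\mu$ and every round $n$ in which Exp3.P is still running,
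$$\sum_{t\leqslant n}r_t(a_t)\geqslant\lambda\sum_{t\leqslant n}\pi_t^\top c_t(a_t)+\sum_{t\leqslant n}\big(r_t(\mu)-\lambda\pi_t^\top c_t(\mu)\big)-R'.$$
Suppose that the norm of the cost exceeds $B-L$ for the first time at round $n$. Taking for $\mu$ the null action and using Proposition~\ref{prop:prices}(iii), the reward is at least $\lambda B/15-R'=G/(30\alpha)-R'$. If this never happens, we take a pair $(n,\mu)$ that attains $\OPT$. By Proposition~\ref{prop:prices}(ii), the reward is then at least $\OPT-\lambda\alpha B-R'\geqslant G/2-R'$, which is larger.

\section{Lower bounds}

\subsection{Proof of Proposition~\ref{prop:lower}}

\textbf{Construction for $s=1$.} \hspace*{.15cm}
Resources are triples $(\beta,i,u)$ with $\beta\in\{0,1\}^g$, $i\in\{1,\dots,g\}$ and $u\in\{0,1\}^h$; the string $\beta$ names the group. Actions are tuples $a=(\beta,\sigma_1,\dots,\sigma_g)$ with $\beta\in\{0,1\}^g$ and $\sigma_i\in\{0,1\}^h$. A hidden action $a^\ast=(\beta^\ast,\sigma_1^\ast,\dots,\sigma_g^\ast)$ is drawn uniformly.

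Time is divided into $gh$ phases of $\tau$ rounds, indexed by $(i,j)\in\{1,\dots,g\}\times\{1,\dots,h\}$ in lexicographic order. In phase $(i,j)$, an action is \emph{alive} if $\beta$ agrees with $\beta^\ast$ on the first $i-1$ bits and $\sigma_i$ agrees with $\sigma_i^\ast$ on the first $j-1$ bits. The cost of an alive action is the indicator vector of
$$\{(\beta,i,u):\ u\text{ first differs from }\sigma_i\text{ at bit }j\}.$$
All other actions have cost $\one$.

The action $a^\ast$ is always alive. Its costs in different phases have disjoint supports, all inside the group $\beta^\ast$. Its total cost therefore has norm $\tau$.

Let $y$ be the indicator vector of
$$\{(\beta,i,\sigma_i^\ast):\ 1\leqslant i\leqslant g,\ \beta\text{ first differs from }\beta^\ast\text{ at bit }i\}.$$
This set has at most one element in each group, so $N(x)\geqslant y^\top x$ for all $x$. Consider a round $t$ of phase $(i,j)$. The bits $\beta_i^\ast$ and $\sigma^\ast_{i,j}$ are independent of all cost vectors up to and including round $t$, and hence of $a_t$. If $a_t$ is alive, then $y^\top c_t(a_t)=1$ as soon as $\beta_i^\ast\neq\beta_i$ and $\sigma^\ast_{i,j}\neq\sigma_{i,j}$, which has conditional probability $1/4$. If it is not alive, then $y^\top c_t(a_t)\geqslant1$. Thus
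\begin{equation}
\label{eq:quarter}
\E\,[\,y^\top c_t(a_t)\mid a_t\,]\geqslant1/4.
\end{equation}
Summing over $t$, the expected cost is at least $T/4$. The same then holds for some fixed value of $a^\ast$, which proves (i).

\textbf{Knapsacks.} \hspace*{.15cm}
We run $s$ independent copies of the construction one after the other, each with its own resources and its own actions. During copy $l$, the actions of all other copies have zero cost and zero reward. In instance $I\in\{1,\dots,s\}$, each action of copy $l$ has reward $2^{l-s}$ during that copy if $l\leqslant I$, and zero reward if $l>I$. Always playing the hidden action of copy $I$ respects the budget $\tau$. Hence $\OPT\geqslant2^{I-s}gh\tau\geqslant2^{1-s}T/s$ on instance $I$.

Let $n_l$ be the expected number of rounds of copy $l$ in which the learner plays an action of that copy, on instance $s$. Applying Eq.~(\ref{eq:quarter}) to each copy, the expected norm of its cost is at least $\sum_ln_l/4$. The budget constraint then gives $\sum_ln_l\leqslant4\tau$. Instances $I$ and $s$ coincide until the end of copy $I$, so the expected reward on instance $I$ is $W_I=\sum_{l\leqslant I}2^{l-s}n_l$. Therefore
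$$\sum_{I=1}^s2^{s-I}W_I=\sum_{l=1}^sn_l\sum_{I=l}^s2^{l-I}\leqslant8\tau.$$
For some $I$, we thus have $W_I\leqslant8\tau\,2^{I-s}/s$. The same bound holds for some fixed values of the hidden actions, and it is at most $8\,\OPT/(sgh)$. This proves (ii).

\subsection{Proof of Proposition~\ref{prop:barrier}}

Let $m=\sqrt d$ and $\varepsilon=1/4$, and let $(i,t)$ denote the $t$-th resource of group $i$. Starting from $x_0=0$, for $t=1,\dots,m-1$, let $x_t=x_{t-1}+\one_{(i,t)}$, where $i$ minimizes $\Phi(x_t)$ among the groups not used so far. Let $i^\ast$ be the group which is never used, and let $y_t=\sum_{s\leqslant t}\one_{(i^\ast,s)}$, so that $N(y_t)\leqslant1$.

Write $\Delta_t=\Phi(x_t)-\Phi(x_{t-1})\geqslant0$. Integrating the gradient inequality in Eq.~(\ref{eq:stable}) along segments gives
\begin{align*}
\Phi(x_{t-1}+y_t)-\Phi(x_{t-1}+y_{t-1})&\geqslant e^{-1/2}\big(\Phi(x_{t-1}+\one_{(i^\ast,t)})-\Phi(x_{t-1})\big)\geqslant e^{-1/2}\Delta_t,\\
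\Phi(x_t+y_t)-\Phi(x_{t-1}+y_t)&\geqslant e^{-1/2}\Delta_t.
\end{align*}
Let $x=x_{m-1}$ and $y=y_{m-1}$. Summing, and using $2e^{-1/2}\geqslant6/5$, we get $\Phi(x+y)-\Phi(0)\geqslant\frac65(\Phi(x)-\Phi(0))$. By subadditivity, $\Phi(x)-\Phi(0)\leqslant5\Phi(y)\leqslant5(\beta+4\gamma)$. Since $\Phi(0)\leqslant4\gamma$ and $\Phi(x)\geqslant N(x)=m-1$, the claim follows.

\end{document}
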